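# First-Order Prime Implicates Are No Wider Than Their Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse entailment and abduction can be computed from the characteristic clauses, or prime implicates, of a theory. These are its subsumption-minimal consequences over a chosen set of literals. We study them when no bound on clause length is imposed. Suppose that a reduced characteristic clause follows propositionally from instances of the theory with at most $k$ variables each, and that the atoms occurring in these instances with both signs have at most $r$ variables. We prove that the clause has a tree decomposition with bags of size at most $k$ and overlaps of size at most $r$. When all function symbols have arity at most one, this bounds all characteristic clauses of a finite theory at once, whether or not the theory is Horn, and both parameters are sharp. For finite function-free theories, we prove that being a characteristic clause is decidable, and give a consequence finder that halts exactly when finitely many consequences subsume all non-tautological ones. As an application, the arity hierarchy of strict NP is strict on directed graphs at every level from two upward. We also show that CF-induction, as published, is incomplete.

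**Keywords:** consequence finding, inverse entailment, prime implicates, treewidth, predicate invention

## 1. Introduction

Explanatory induction asks for a hypothesis $H$, consistent with a background theory $B$, such that $B\wedge H\models E$ for given examples $E$. Inverse entailment (Muggleton, 1995) turns this into a deductive task by looking for a bridge formula $U$ with

$$B\wedge\neg E\models U,\qquad H\models\neg U. \tag{1}$$

CF-induction (Inoue, 2004) extends the method to non-Horn theories. It builds $U$ from the *characteristic clauses* of $B\wedge\neg E$, the same clauses that yield minimal abductive explanations (Inoue, 1992). Its reach thus depends on two questions. Which clauses can be characteristic clauses of a first-order theory? Can they be recognized?

For function-free Horn theories the first question has a familiar answer. For example, the transitivity axiom has the consequences

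$$e(x_1,x_2)\wedge\cdots\wedge e(x_{n-1},x_n)\supset e(x_1,x_n).$$

They are arbitrarily long, but they arise by unfolding a three-variable rule, so their treewidth is at most two. This reasoning fails for non-Horn theories. Four clauses with at most two variables express that a graph is 3-colourable, and their consequences describe all graphs that are not. No family of consequences of bounded treewidth subsumes them all (Feder & Vardi, 1998).

We prove that the Horn bound nevertheless holds for the *minimal* consequences. A reduced consequence that is wider than one of its proofs is always properly subsumed by another consequence. For production fields without a length bound, our results are the following.

1. A reduced characteristic clause of any clausal theory is no wider than any of its Herbrand proofs (Theorem 3.3). If function symbols have arity at most one and every clause of the theory has at most $k$ variables, then all reduced characteristic clauses have treewidth below $k$ (Corollary 3.4).
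2. For finite function-free theories, it is decidable whether a clause is characteristic, and whether a finite list of clauses subsumes every non-tautological consequence in the field (Theorem 4.1).
3. If function symbols have arity at most one, non-Horn clauses cannot lower the number of variables or the invented arity needed to express a function-free integrity constraint (Corollary 5.3). Each further argument place for invented predicates adds expressive power, already over one binary relation (Theorem 5.4).

Some theories therefore have consequences but no characteristic clauses. This possibility also refutes the completeness theorem for CF-induction (Proposition 5.1).

Section 2 fixes terminology. Section 3 proves the width theorem, Section 4 gives the decision procedures, and Section 5 turns to induction. Sections 6 and 7 contain related work and conclusions. The appendix proves the combinatorial lemma behind Sections 3 and 4, which adapts a construction of Hubička and Nešetřil (2019).

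## 2. Background

### 2.1. Characteristic clauses

We use first-order logic without equality. A *clause* is a finite set of literals, read as a universally quantified disjunction, and a *theory* is a set of clauses. The set of variables of an expression $G$ is $\mathrm{var}(G)$. A function-free language may have constants.

We write $C\preceq D$, and say that $C$ *subsumes* $D$, if $C\theta\subseteq D$ for some substitution $\theta$. Clauses that subsume each other are *equivalent*. A clause $C$ is *reduced* if $C\theta\subseteq C$ implies $C\theta=C$. Every clause is equivalent to a reduced subclause (Plotkin, 1970).

A *production field* $\mathcal P$ is a set of literals closed under renaming of variables. This includes Inoue's restrictions on vocabulary and term depth, and the field $\mathcal L$ of all literals. It excludes bounds on clause length. Let $Th_{\mathcal P}(\Sigma)$ be the set of clauses $C\subseteq\mathcal P$ with $\Sigma\models C$. A non-tautological $C\in Th_{\mathcal P}(\Sigma)$ is *characteristic* if

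$$D\in Th_{\mathcal P}(\Sigma)\text{ and }D\preceq C\quad\text{imply}\quad C\preceq D.$$

The set of these clauses is $Carc(\Sigma,\mathcal P)$.

### 2.2. Width of clauses and proofs

Let $r\ge0$ and $k\ge1$. An *$(r,k)$-decomposition* of a family of sets is a finite tree whose nodes carry sets, called *bags*, such that:

- every member of the family lies in a bag;
- the nodes whose bags contain a given element are connected;
- each bag has at most $k$ elements, and adjacent bags share at most $r$.

A clause $C$ has *width $(r,k)$* if $\{\mathrm{var}(L):L\in C\}$ has such a decomposition. This property passes to subclauses and implies treewidth at most $k-1$.

A *Herbrand proof* of $C$ from $\Sigma$ is a finite set $S$ of instances of clauses of $\Sigma$ that entails $C$ propositionally. The instances may contain variables, and distinct atoms count as distinct propositional letters. By Herbrand's theorem, $\Sigma\models C$ if and only if such a proof exists. An atom is *mixed* if it occurs in $S$ with both signs. We call $S$ an *$(r,k)$-proof* if each of its clauses has at most $k$ variables and each mixed atom has at most $r$.

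A theory is an *$(r,k)$-theory* if:

- its language has no function symbol of arity above one;
- each of its clauses has at most $k$ variables;
- each predicate that occurs in it with both signs has arity at most $r$.

Each term then has at most one variable, so every Herbrand proof from an $(r,k)$-theory is an $(r,k)$-proof.

## 3. The width of characteristic clauses

The idea is to replace each variable of a consequence by many copies. The copies are linked so sparsely that small parts of the new clause map into trees, and so richly that any countermodel of the new clause yields a countermodel of the old one.

### 3.1. Sparse Ramsey maps

Fix $r$ and $k$. A *complex* is a finite set of vertices with a family of subsets, called *faces*, each of size at most $k$. The family is closed under subsets and contains the empty set and all singletons. A face is *small* if it has at most $r$ vertices. For a vertex set $W$, the complex $Y[W]$ consists of the faces of $Y$ inside $W$.

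A *map* of complexes is a function on vertices that sends each face injectively onto a face. A *tree complex* is a complex whose faces have an $(r,k)$-decomposition in which every bag is a face.

A map $\pi:Y\to X$ is *$n$-sparse* if, whenever $|W|\le n$, its restriction to $Y[W]$ is a composite of maps $Y[W]\to T\to X$ with $T$ a tree complex.

A map $\pi:Y\to X$ is *$q$-Ramsey* if, for every $q$-colouring $c$ of the small faces of $Y$, there is a $q$-colouring $c^*$ of the small faces of $X$ such that each face $K$ of $X$ is the image of a face $K'$ of $Y$ with

$$c(R)=c^*(\pi(R))\quad\text{for all small }R\subseteq K'. \tag{2}$$

**Lemma 3.1.** *For every complex $X$ and all $q\ge1$ and $n\ge0$, there is a $q$-Ramsey, $n$-sparse map $\pi:Y\to X$.*

Appendix A derives this from the Hales–Jewett theorem.

### 3.2. Sparse consequences

**Theorem 3.2.** *Let $C$ be a non-tautological clause with an $(r,k)$-proof from $\Sigma$. For every $n$ there is a consequence $D$ of $\Sigma$ such that:*

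*(a) $D\preceq C$, and each literal of $D$ is a variant of a literal of $C$ and has at most $k$ variables;*

*(b) for each $D'\subseteq D$ with at most $n$ variables, some clause $F$ of width $(r,k)$ satisfies $D'\preceq F\preceq C$.*

**Proof:** Let $S$ be the proof and $\mathcal M$ its set of mixed atoms. Let $X$ be the complex of all sets of at most $k$ variables occurring in $S$ or $C$. Take $\pi:Y\to X$ from Lemma 3.1 with $q=2^{|\mathcal M|}$. We regard the vertices of all complexes as variables.

Consider any map $f:Z\to X$. For a face $K'$ of $Z$ and an expression $G$ with $\mathrm{var}(G)\subseteq f(K')$, let $G^{K'}$ be the variant of $G$ in which each variable is replaced by its preimage in $K'$. Put

$$C(Z)=\{L^{K'}: L\in C,\ K'\text{ a face of }Z,\ \mathrm{var}(L)\subseteq f(K')\}.$$

The substitution $f$ shows that $C(Z)\preceq C$. Likewise, a map $Z\to Z'$ that commutes with the maps to $X$ gives $C(Z)\preceq C(Z')$. If $Z$ is a tree complex, then $C(Z)$ has width $(r,k)$.

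Let $D=C(Y)$. Then (a) holds. For (b), put $W=\mathrm{var}(D')$. Sparseness gives a tree complex $T$ with

$$D'\subseteq C(Y[W])\preceq C(T)\preceq C.$$

It remains to prove $\Sigma\models D$. The clauses $I^{K'}$, for $I\in S$ and faces $K'$ of $Y$ with $\mathrm{var}(I)\subseteq\pi(K')$, are instances of clauses of $\Sigma$. Suppose that a truth assignment $u$ satisfies all of them and falsifies $D$. Colour each small face $R$ of $Y$ by

$$c(R)=\{A\in\mathcal M:\mathrm{var}(A)=\pi(R)\text{ and }A^R\text{ is true under }u\},$$

and take $c^*$ as in (2). Define a truth assignment $u^*$ by three rules.

- A mixed atom $A$ is true if and only if $A\in c^*(\mathrm{var}(A))$.
- Any other atom that occurs in $C$ is set so that its literal in $C$ is false. This is possible because $C$ is not a tautology.
- Any remaining atom of $S$ occurs in $S$ with one sign, and is set so that this literal is true.

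For a face $K$ of $X$, choose $K'$ as in (2). Then

$$u^*(L)=u(L^{K'})\quad\text{if the atom of $L$ is mixed and }\mathrm{var}(L)\subseteq K. \tag{3}$$

Every $L\in C$ is false under $u^*$. If its atom is mixed, this follows from (3) with $K=\mathrm{var}(L)$, because $L^{K'}\in D$. Otherwise it follows from the second rule.

Now let $I\in S$ and $K=\mathrm{var}(I)$. Some $L\in I$ has $L^{K'}$ true under $u$. If its atom is mixed, then $L$ is true under $u^*$ by (3). Otherwise, note that $L\notin C$, since $L^{K'}\notin D$. So $L$ is true by the second rule if its complement lies in $C$, and by the third rule if not.

Thus $u^*$ satisfies $S$ and falsifies $C$, a contradiction. □

### 3.3. The width theorem

**Theorem 3.3.** *Let $\Sigma$ be any clausal theory and $\mathcal P$ a production field. If $C\in Carc(\Sigma,\mathcal P)$ is reduced and has an $(r,k)$-proof from $\Sigma$, then $C$ has width $(r,k)$.*

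**Proof:** Take $D$ from Theorem 3.2 with $n=k|C|$. By (a), $D\in Th_{\mathcal P}(\Sigma)$ and $D\preceq C$. Since $C$ is characteristic, $C\theta\subseteq D$ for some $\theta$. The clause $C\theta$ has at most $n$ variables, so (b) gives a clause $F$ of width $(r,k)$ with $C\preceq F\preceq C$.

Let $C\alpha\subseteq F$ and $F\beta\subseteq C$. Since $C$ is reduced, $\alpha\beta$ permutes its literals. Some positive power of $\alpha\beta$ therefore fixes every literal of $C$, and hence every variable of $C$. So $\alpha$ sends the variables of $C$ injectively to variables, and $C$ is a variant of a subclause of $F$. □

**Corollary 3.4.** *Every reduced characteristic clause of an $(r,k)$-theory, for any production field, has width $(r,k)$.*

The uniform bound needs the restriction on function symbols. The rule $p(x)\wedge p(y)\supset p(f(x,y))$ has characteristic clauses with arbitrarily many variables in a single literal.

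*Example 3.1.* In a language without constants, let $\Sigma$ say that the arcs of a graph can be 2-coloured with no monochromatic transitive triangle:

$$\begin{aligned}
e(x,y)\wedge e(y,z)\wedge e(x,z)&\supset c(x,y)\vee c(y,z)\vee c(x,z),\\
e(x,y)\wedge e(y,z)\wedge e(x,z)&\supset \neg c(x,y)\vee\neg c(y,z)\vee\neg c(x,z).
\end{aligned}$$

This is a $(2,3)$-theory. Let $\mathcal P$ consist of the negative $e$-literals. By Ramsey's theorem, $J=\bigvee_{1\le i<j\le6}\neg e(x_i,x_j)$ is a consequence. It properly subsumes every clause that contains a loop $\neg e(x,x)$.

A loop-free clause of width $(2,3)$ describes a 3-colourable graph. It is not a consequence, since we may let $c$ hold exactly between the first two colour classes. By Corollary 3.4, $Carc(\Sigma,\mathcal P)$ is empty.

This also shows why length bounds are excluded. Among consequences of length at most 15, some minimal one subsumes $J$. It is loop-free, and so cannot have width $(2,3)$.

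## 4. Computing characteristic clauses

In this section the language is finite and function-free, and $\Sigma$ is finite. Entailment of a clause is then decidable. Minimality is a harder matter, because a clause may be subsumed by arbitrarily long clauses.

Say that a set $U$ of clauses *covers* $Th_{\mathcal P}(\Sigma)$ if each non-tautological member of $Th_{\mathcal P}(\Sigma)$ is subsumed by a member of $U$.

**Theorem 4.1.** *Given a finite theory $\Sigma$ and a production field $\mathcal P$ in a finite function-free language:*

*(a) it is decidable whether a given finite set $U$ covers $Th_{\mathcal P}(\Sigma)$;*

*(b) it is decidable whether a given clause $C$ belongs to $Carc(\Sigma,\mathcal P)$;*

*(c) there is a procedure that lists $Carc(\Sigma,\mathcal P)$ up to equivalence, and that halts if and only if $Th_{\mathcal P}(\Sigma)$ is covered by a finite subset of itself. If it halts, its output is such a subset.*

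We prove (a) and (b) together. Divide the variables into finitely many infinite *sorts*, which have no effect on substitution or entailment. Let $\Lambda$ be a set of literals closed under sort-preserving renaming, given by finitely many representatives.

**Lemma 4.2.** *Given $\Sigma$, $\Lambda$ and a finite set $U$ of clauses, it is decidable whether $\Sigma$ has a consequence $D\subseteq\Lambda$ that no member of $U$ subsumes.*

**Proof:** Let $k\ge1$ bound all arities and the number of variables in each clause of $\Sigma$, and put $r=k$. Let $\ell$ bound the number of variables in each member of $U$. Call $D$ *admissible* if $D\subseteq\Lambda$ and no member of $U$ subsumes $D$.

*Step 1: types.* Let $\bar a=(a_1,\dots,a_m)$ be distinct variables, with $0\le m\le k$, not necessarily occurring in $D$. The *type* $\mathrm{tp}(D,\bar a)$ records their sorts and all clauses $F$ in the variables $x_1,\dots,x_m,y_1,\dots,y_\ell$ such that $F\theta\subseteq D$ for some $\theta$ with $x_i\theta=a_i$ for all $i$.

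There are finitely many types, and the type of a tuple determines those of its subtuples. We call the type of the empty tuple the *type of $D$*. It determines whether a member of $U$ subsumes $D$.

A type that occurs in an admissible $D$ also occurs in an admissible subclause of computably bounded size: keep one image $F\theta$ for each $F$ in the type. So the types occurring in admissible clauses can be computed.

We need a *gluing property*. Suppose that $D_1$ and $D_2$ share no variables outside $\bar a$, and that $\mathrm{tp}(D_1,\bar a)=\mathrm{tp}(D_2,\bar a)$. Then

$$\mathrm{tp}(D_1\cup D_2,\bar b)=\mathrm{tp}(D_1,\bar b)\quad\text{whenever $\bar b$ avoids }\mathrm{var}(D_2)\setminus\bar a. \tag{4}$$

Indeed, let $F\theta\subseteq D_1\cup D_2$ with $x_i\theta=b_i$, and put $G=F\theta\cap D_2$. The variables of $G$ outside $\bar a$ are images of the $y_j$, so there are at most $\ell$ of them. Equality of the types gives a substitution $\eta$, moving only these variables, with $G\eta\subseteq D_1$. It fixes $D_1$ and $\bar b$, so $F\theta\eta\subseteq D_1$. The other inclusion in (4) is immediate.

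*Step 2: a finite test.* Fix the type $\tau$ of an admissible clause. Let $\mathcal T$ be the set of types of tuples in admissible clauses of type $\tau$. A *scheme* gives each $t\in\mathcal T$, of length $m$ say, a truth assignment $s(t)$ to the atoms over $x_1,\dots,x_m$ and the constants, such that:

1. $s(t)$ satisfies all instances of $\Sigma$ over these terms;
2. $s(t)$ falsifies each literal $L$ over these terms with $\{L\}\in t$;
3. if $t'$ is the restriction of $t$ to a subsequence, then $s(t')$ is the corresponding restriction of $s(t)$.

The existence of a scheme is decidable by finite search. We claim that a scheme exists if and only if no admissible clause of type $\tau$ is a consequence. Testing every $\tau$ then proves the lemma.

Suppose that $s$ is a scheme and $D$ is admissible of type $\tau$. Linearly order a nonempty finite set $V\supseteq\mathrm{var}(D)$ of variables. Evaluate each atom over $V$ and the constants by $s(\mathrm{tp}(D,\bar a))$, where $\bar a$ lists its variables in increasing order. By condition 3, any increasing tuple of length at most $k$ that contains these variables gives the same value. By conditions 1 and 2, we obtain a model of $\Sigma$ in which $D$ fails.

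For the converse we construct one admissible clause of type $\tau$ whose countermodels yield schemes.

*Step 3: a labelled complex.* We use the theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978). For finite linearly ordered relational structures $\mathbf A,\mathbf B$ and any $q$, there is such a structure $\mathbf C$ with the following property: every $q$-colouring of the induced copies of $\mathbf A$ in $\mathbf C$ is constant on those inside some induced copy of $\mathbf B$. Repeated application handles finitely many structures $\mathbf A$ simultaneously.

Introduce an $m$-ary relation for each $t\in\mathcal T$ of length $m\ge1$. Let $\mathbf A_t$ be the ordered structure on $m$ points in which each nonempty increasing tuple belongs to the relation for the corresponding restriction of $t$, and nothing else holds. Let $\mathbf B$ be an ordered disjoint union of the $\mathbf A_t$. Let $q$ be the number of all truth assignments considered in Step 2, and take $\mathbf C$ for all the $\mathbf A_t$.

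The copies of the $\mathbf A_t$ in $\mathbf C$, with the empty set, are the faces of a complex $X$. Each face is ordered and labelled by its type $t$, the empty face by $\tau$, and labels restrict correctly to subfaces. By the choice of $\mathbf C$:

($*$) For every $q$-colouring of the faces of $X$, there is a function $s$ on $\mathcal T$ such that each $t\in\mathcal T$ labels a face all of whose subfaces $R$ have colour $s(\text{label of }R)$.

Take a $q$-Ramsey, $k\ell$-sparse map $\pi:Y\to X$ from Lemma 3.1.

*Step 4: the test clause.* For each $t\in\mathcal T$, fix an admissible $D_t$ and a tuple $\bar a_t$ with $\mathrm{tp}(D_t,\bar a_t)=t$. Given a map $Z\to X$, the faces of $Z$ inherit orders and labels, and its vertices inherit sorts. For each face $K$ of $Z$, with label $t$, take a copy of $D_t$ in which $\bar a_t$ is renamed to $K$ and the other variables are fresh, keeping their sorts. Let $D(Z)$ be the union of these copies. Then $D(Z)\subseteq\Lambda$, and a map $Z\to Z'$ that commutes with the maps to $X$ gives $D(Z)\preceq D(Z')$.

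If $T$ is a tree complex mapped to $X$, then $D(T)$ has type $\tau$. To see this, list its bags outward from a root, follow each bag by its subsets, and omit repetitions. Each face after the first meets the union of the earlier ones in a subset $\bar a$ of one earlier face. Add the copies in this order. Applying (4) along $\bar a$ in both directions shows, by induction, that the type of each listed face in the union built so far equals its label. In particular, the empty tuple has type $\tau$.

The clause $D(Y)$ also has type $\tau$. It contains a copy of $D_\tau$, which gives one inclusion. For the other, let $F\theta\subseteq D(Y)$, where $F$ has at most $\ell$ variables. Let $W$ consist of the vertices of $Y$ that occur in $F\theta$, together with the vertices of each face whose copy contributes a fresh variable to $F\theta$. Then $|W|\le k\ell$.

A literal of $F\theta$ with a fresh variable lies in $D(Y[W])$. Any other literal of $F\theta$ comes from the copy for some face $K$, and its variables form a face $R\subseteq K\cap W$. As labels restrict correctly, it also lies in the copy for $R$. By sparseness, $F\theta\subseteq D(Y[W])\preceq D(T)$ for some tree complex $T$. Hence $F\in\tau$.

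So $D(Y)$ is admissible of type $\tau$. Suppose that it is not a consequence, and take a model of $\Sigma$ and a valuation that falsify it. Colour each face of $Y$ by the truth values of the atoms over its vertices and the constants, renaming its vertices to $x_1,\dots,x_m$ in order. Apply (2), and then ($*$). We obtain a function $s$ such that each $t\in\mathcal T$ labels a face of $Y$ all of whose subfaces $R$ have colour $s(\text{label of }R)$. These colours come from a countermodel of $D(Y)$, so $s$ satisfies conditions 1–3. □

**Proof of Theorem 4.1:** For (a), apply Lemma 4.2 with one sort and $\Lambda=\mathcal P$, after adding $p(\bar y)\vee\neg p(\bar y)$ to $U$ for each predicate $p$.

For (b), first check that $C$ is a non-tautological member of $Th_{\mathcal P}(\Sigma)$. Take as sorts the terms of $C$ and one further variable. Let $\sigma$ send each variable to its sort, and put $\Lambda=\{L\in\mathcal P:L\sigma\in C\}$. A clause over $\mathcal P$ subsumes $C$ exactly when it has a variant inside $\Lambda$. Now apply the lemma with $U=\{C\}$.

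For (c), enumerate all clauses, and output each characteristic clause that is not equivalent to an earlier output. Apply test (a) to the current list at the start and after each output, and halt when it succeeds. If a finite subset of $Th_{\mathcal P}(\Sigma)$ covers it, then the minimal non-tautological members of that subset are characteristic and also cover it. So the test eventually succeeds. The converse is clear. □

Although membership is decidable, emptiness is not.

**Proposition 4.3.** *It is undecidable whether $Carc(\Sigma,\mathcal P)=\emptyset$, even for finite function-free Horn theories.*

**Proof:** Let $\Gamma$ be a context-free set of nonempty words over binary predicates $a,b$. For a nonempty word $w=w_1\cdots w_n$ and $m\ge1$, put

$$\begin{aligned}
Q_w&=\neg\mathit{first}(x_0)\vee\neg w_1(x_0,x_1)\vee\cdots\vee\neg w_n(x_{n-1},x_n)\vee\neg\mathit{last}(x_n),\\
O_m&=\neg d(z_1,z_2)\vee\cdots\vee\neg d(z_m,z_1).
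\end{aligned}$$

Let $\mathcal P$ consist of the negative literals of these five predicates. Use a new binary predicate for each nonterminal, one for paths over $a,b$, and one for $d$-paths. This gives a Horn theory whose consequences over $\mathcal P$ are exactly the clauses subsumed by some $Q_w\vee O_1$, or by some $Q_w\vee O_m$ with $w\in\Gamma$.

Now $Q_w\preceq Q_{w'}$ only if $w=w'$, and $O_{2m}$ properly subsumes $O_m$. Up to equivalence, the characteristic clauses are therefore the clauses $Q_w\vee O_1$ with $w\notin\Gamma$. Emptiness would thus decide whether $\Gamma$ contains every nonempty word, which is undecidable. □

## 5. Consequences for induction

### 5.1. CF-induction and bridge formulas

CF-induction chooses a conjunction $U$ of instances of clauses in $Carc(B\wedge\neg E,\mathcal P)$ and returns some $H$ with $H\models\neg U$. Theorem 4.1 of Inoue (2004) asserts that every hypothesis arises in this way. Its proof assumes that the characteristic clauses cover all consequences. Example 3.1 shows that they need not. The theorem fails even for the unrestricted field.

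**Proposition 5.1.** *CF-induction with the field $\mathcal L$ is incomplete, even when $B$ is one function-free definite clause and $E$ is one ground atom.*

**Proof:** For $n\ge1$ let $G_n$ be the clause

$$e(x_0,y_0)\wedge\bigwedge_{i=1}^n\bigl(e(x_i,y_{i-1})\wedge e(x_i,y_i)\bigr)\supset e(x_0,y_n).$$

Let $B=G_1$, and let $E$ be a nullary atom $g$. By induction, $B\models G_n$. Sending $x_{n+1},y_{n+1}$ to $x_n,y_n$ shows that $G_{n+1}\preceq G_n$. The converse fails, because the head variables are at distance $2n+1$ in the body of $G_n$ and at distance $2n+3$ in that of $G_{n+1}$.

Let $C$ be a non-tautological consequence of $B\wedge\neg g$ that does not contain $\neg g$. Treat its variables as constants, take the atoms of its negative literals, and add the head of every instance of a $G_n$ whose body lies among these atoms. The result is a Herbrand model of $B\wedge\neg g$, so an added head is a positive literal of $C$. Hence $G_n\preceq C$ for some $n$. If $C$ were characteristic, then $G_{n+1}\preceq C$ would give $G_n\preceq C\preceq G_{n+1}$, which is false.

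So $\neg g$ is the only characteristic clause, and every output of CF-induction entails $g$. However,

$$H=e(a,b)\wedge e(c,b)\wedge e(c,d)\wedge\bigl(e(a,d)\supset g\bigr)$$

is consistent with $B$, satisfies $B\wedge H\models g$, and does not entail $g$. □

Soundness is unaffected. Inoue (2004, Section 7) also asks when a single bridge can serve all hypotheses, and suggests using all characteristic clauses when they are finitely many. The example above shows that finiteness is not enough. The additional test in Theorem 4.1 makes the suggestion correct and effective.

**Corollary 5.2.** *Let $B$ and $E$ be finite and function-free, and let $\mathcal P$ consist of all literals with prescribed predicates and signs. Suppose that the procedure of Theorem 4.1(c) halts on a clausal form of $B\wedge\neg E$ with output $U$. Let $H$ be a finite function-free theory that uses these predicates with the opposite signs. It may contain new constants, but not the Skolem constants of $\neg E$. Then $B\wedge H\models E$ if and only if $U\wedge H$ is unsatisfiable.*

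**Proof:** If $B\wedge H\models E$, then $B\wedge\neg E\models\neg H_0$ for a finite conjunction $H_0$ of ground instances of $H$. Distribute $\neg H_0$ into clauses. Replacing new constants by variables turns each of them into a consequence over $\mathcal P$, so each is a tautology or is subsumed by a member of $U$. Hence $U\models\neg H_0$. The converse follows from $B\wedge\neg E\models U$. □

### 5.2. Predicate invention

A long integrity constraint can be split into rules with few variables by inventing predicates along a tree decomposition. One might expect non-Horn clauses, which can guess relations, to allow fewer variables or smaller arities. They do not.

**Corollary 5.3.** *Let $C$ be a reduced function-free negative clause, and let $\mathcal P$ consist of the negative literals of its predicates. The following are equivalent.*

1. *$C$ is a characteristic clause of some $(r,k)$-theory with respect to $\mathcal P$.*
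2. *$C$ has width $(r,k)$.*
3. *Some nonrecursive Horn $(r,k)$-theory has as its consequences over $\mathcal P$ exactly the clauses subsumed by $C$.*

**Proof:** Corollary 3.4 gives 1 ⇒ 2, and 3 ⇒ 1 is immediate. The implication 2 ⇒ 3 is the usual splitting. Root the decomposition and assign each atom of $C$ to a bag containing its variables. For each non-root node, invent a predicate on the variables it shares with its parent. Define this predicate by the conjunction of the atoms assigned to the node and the invented atoms of its children. At the root, forbid that conjunction. Unfolding gives $C$. □

Next, let $\mathcal P_e$ consist of the literals $\neg e(x,y)$ whose arguments are variables. Recall that a sentence of *strict NP* (SNP) has the form $\exists S_1\cdots\exists S_j\,\forall\bar x\,\varphi$, where the $S_i$ are relation variables and $\varphi$ is quantifier-free. Negation and equality are allowed. Let $\mathrm{SNP}_r$ be the fragment in which every $S_i$ has arity at most $r$.

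**Theorem 5.4.** *For each $r\ge1$ there is a Horn $(r+1,r+2)$-theory $\Sigma_r$ such that no $(r,k)$-theory, for any $k$, has the same consequences over $\mathcal P_e$. For each $r\ge2$, $\mathrm{SNP}_{r+1}$ is strictly more expressive than $\mathrm{SNP}_r$ on finite directed graphs.*

**Proof:** Put $\psi=\bigwedge_{0\le i<j\le r+1}e(x_i,x_j)$, and let $\Sigma_r$ be

$$\begin{aligned}
\psi\wedge e(x_{r+1},x_0)&\supset p(x_1,\dots,x_{r+1}),\\
p(x_0,\dots,x_r)\wedge\psi&\supset p(x_1,\dots,x_{r+1}),\\
p(x_0,\dots,x_r)\wedge\psi\wedge e(x_{r+1},x_0)&\supset\mathit{false}.
\end{aligned}$$

By unfolding, its consequences over $\mathcal P_e$ are the clauses subsumed by some $C_m$ with $m\ge r+3$. Here $C_m$ has variables $v_1,\dots,v_m$ and is

$$C_m=\neg e(v_{r+2},v_1)\vee\neg e(v_m,v_{m-r-1})\vee\bigvee_{1\le j-i\le r+1}\neg e(v_i,v_j).$$

View $C_m$ as a directed graph, and call $r+2$ consecutive variables a *window*. The windows are exactly the sets of $r+2$ pairwise adjacent variables.

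Suppose that $C_m\theta\subseteq C_{m'}$. There are no loops, so $\theta$ maps each window bijectively onto a window. This bijection preserves order. Otherwise it would reverse some pair whose images are consecutive, and consecutive variables are joined only by a forward arc. Since successive windows overlap, $\theta$ shifts all indices by one amount. The first and last windows are distinct, and only they contain a backward arc. So the shift is zero and $m=m'$. It follows that every $C_m$ is reduced, and is characteristic for any theory with the same consequences over $\mathcal P_e$ as $\Sigma_r$.

In an $(r,k)$-decomposition of $C_m$, each window is a clique and so lies in a bag. Successive windows share $r+1$ variables, whereas bags at distinct nodes share at most $r$. Thus one bag contains every window, and $k\ge m$. Since $m$ is unbounded, Corollary 3.4 gives the first assertion.

Now let $r\ge2$, and let $\mathcal K$ be the class of finite directed graphs defined by $\exists p\,\Sigma_r$. Suppose that an $\mathrm{SNP}_r$ sentence also defines $\mathcal K$. Put its matrix in clausal form, and replace equality by a binary predicate with congruence axioms. The result $\Sigma$ is an $(r,k)$-theory for some $k$.

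A clause over $\mathcal P_e$ follows from $\Sigma$ exactly when it holds throughout $\mathcal K$. Indeed, members of $\mathcal K$ expand to models of $\Sigma$, and any countermodel can be restricted to a finite one and factored by the congruence. The same description holds for $\Sigma_r$, which contradicts the first assertion. □

## 6. Related work

### 6.1. Consequence finding and inverse entailment

Characteristic clauses are due to Inoue (1992). Infinite chains in the subsumption order are classical, and Marquis (1991) observed that familiar properties of prime implicates break down in first-order logic. Theorem 3.3 gives a general restriction on which consequences can be minimal.

Yamamoto and Fronhöfer (2000) form bridges from ground instances of $B\wedge\neg E$ itself, so Proposition 5.1 does not affect their method. Yamamoto, Inoue, and Iwanuma (2012) address the other half of (1), the generalization of a bridge.

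### 6.2. Obstructions, containment and arity

For function-free theories and negative production fields, characteristic clauses are the homomorphism-minimal obstructions studied in constraint satisfaction. The Horn case of Corollary 3.4 is the known link between Datalog and treewidth (Feder & Vardi, 1998; Dalmau, Kolaitis, & Vardi, 2002). For finite templates, antichains of core obstructions that form a duality consist of forests (Erdős et al., 2017).

The closest result is that of Feier, Kuusisto, and Lutz (2019). For monadic disjunctive Datalog, they prove a high-girth lemma and show that finite obstruction sets can be taken of width $(1,k)$. This is essentially the function-free case $r=1$ of our results. Theorems 3.2 and 3.3 allow every arity, literals of both signs and function symbols, and need no guards.

Theorem 4.1(a) includes the problem of whether a disjunctive Datalog program is contained in a union of conjunctive queries. Decidability was known for Horn programs (Chaudhuri & Vardi, 1997), monadic programs (Feder & Vardi, 1998; Bourhis & Lutz, 2016) and guarded programs (Barsukov, Pinsker, & Rydval, 2023). The last of these papers also uses structural Ramsey theory.

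Arity hierarchies are known for Datalog and fixed-point logics (Afrati & Cosmadakis, 1989; Grohe, 1996), and for existential second-order logic when the arity of the input grows (Ajtai, 1983). We know of no published proof that all levels of SNP from two upward differ over a fixed signature. Theorem 5.4 does not address unrestricted existential second-order logic.

### 6.3. Sources of the method

Lemma A.1 is a form of the partite construction of Nešetřil and Rödl (1989). Iterating this construction to obtain local tree-likeness is due to Hubička and Nešetřil (2019); see also Hubička and Konečný (2025). Lemma 3.1 adapts their argument to complexes. Reducing a decision problem to colourings that depend only on types follows Bodirsky, Pinsker, and Tsankov (2013). Our contribution is the transfer of these tools to Herbrand proofs and the resulting theorems on clausal theories.

## 7. Conclusion and future work

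For production fields without a length bound, we have established the following.

- A reduced characteristic clause is no wider than its proofs. When function symbols have arity at most one, non-Horn theories obey the same sharp width bounds as Horn theories.
- For finite function-free theories, characteristic clauses can be recognized, and a finite covering set of them can be computed whenever one exists.
- Characteristic clauses may fail to cover the consequences, so a complete method of inverse entailment cannot rely on them alone.

The exact complexity of recognizing characteristic clauses remains to be determined. The clause $D$ in Theorem 3.2 is also very large, and we do not know how short it can be made. A good bound would tell a consequence finder how far it must search to replace a wide clause by a more general one.

## Appendix A. Proof of Lemma 3.1

Let $\mathcal A$ be a nonempty finite set. A *line* is a word $\lambda\in(\mathcal A\cup\{*\})^N$ with at least one $*$. For $A\in\mathcal A$, let $\lambda[A]$ be the result of replacing every $*$ by $A$. The theorem of Hales and Jewett (1963) states that, given $\mathcal A$ and $q$, there is an $N$ such that every $q$-colouring of $\mathcal A^N$ is constant on $\{\lambda[A]:A\in\mathcal A\}$ for some line $\lambda$.

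### A.1. One round

Say that a map $\pi:Y\to X$ *splits* if every vertex set $W$ on which $\pi$ is injective satisfies one of the following.

(i) $\pi(W)$ is a face of $X$.

(ii) $W=W_1\cup W_2$ for proper subsets $W_1,W_2$, every face of $Y[W]$ lies in $W_1$ or $W_2$, and $\pi(W_1\cap W_2)$ is a small face of $X$.

**Lemma A.1.** *For every $X$ and $q$ there is a $q$-Ramsey map $\pi:Y\to X$ that splits.*

**Proof:** List the nonempty small faces of $X$ as $R_1,\dots,R_t$. We construct $Y_0,\dots,Y_t$, each with a splitting map to $X$, always written $\pi$.

Let $Y_0$ be the disjoint union of one copy of each face of $X$, with all its subsets. A set $W$ inside one copy satisfies (i). Any other $W$ satisfies (ii) with $W_1\cap W_2=\emptyset$.

*Construction of $Y_i$.* Write $Z=Y_{i-1}$, $R=R_i$ and $Z_R=Z[\pi^{-1}(R)]$. Let $\mathcal A$ be the set of faces of $Z$ with image $R$. It is nonempty, as $Z$ contains a copy of $Y_0$. For $A\in\mathcal A$ and $v\in R$, let $A(v)$ be the vertex of $A$ with image $v$. Take $N$ from the Hales–Jewett theorem.

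Define a complex $M$ as follows. Its vertices are the $N$-tuples of vertices of $Z_R$ with a common image, and $\pi$ sends a tuple to that image. A set of tuples is a face if $\pi$ is injective on it and each of its $N$ coordinate projections is a face of $Z$. Each word $(A_1,\dots,A_N)\in\mathcal A^N$ then determines the face

$$\{(A_1(v),\dots,A_N(v)):v\in R\}. \tag{5}$$

For a line $\lambda$ and a vertex $z$ of $Z_R$, let $e_\lambda(z)$ be the tuple with $z$ in the starred positions and $\lambda_j(\pi(z))$ in every other position $j$. The function $e_\lambda$ is injective and commutes with $\pi$. A set $F$ is a face of $Z_R$ if and only if $e_\lambda(F)$ is a face of $M$, because the starred projections equal $F$ and the others are subsets of faces. For $A\in\mathcal A$, the face $e_\lambda(A)$ is the one determined by $\lambda[A]$.

Form $Y_i$ from $M$ by adding, for each line $\lambda$, fresh copies of the vertices of $Z$ outside $Z_R$. This extends $e_\lambda$ to an injection on $Z$, and we extend $\pi$ so that it commutes with $e_\lambda$. The faces of $Y_i$ are those of $M$ and the images of the faces of $Z$ under all $e_\lambda$. A face that contains a fresh vertex for $\lambda$ is the image under $e_\lambda$ of a face of $Z$. A face with no fresh vertex is a face of $M$. Hence each $e_\lambda$ is an isomorphism from $Z$ onto $Y_i[e_\lambda(Z)]$.

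*Splitting.* Let $\pi$ be injective on a vertex set $W$ of $Y_i$. If $W\subseteq M$, then $\pi(W)\subseteq R$ and (i) holds. Otherwise $W$ contains a fresh vertex for some $\lambda$. If $W\subseteq e_\lambda(Z)$, use the splitting of $Z$. If not, let $W_1=W\cap e_\lambda(Z)$, and let $W_2$ be $W$ without the fresh vertices for $\lambda$. These are proper subsets with union $W$, and each face inside $W$ lies in one of them. Moreover $\pi(W_1\cap W_2)\subseteq R$, so (ii) holds.

*The Ramsey property.* Put $Y=Y_t$, and let $c$ colour its small faces. By (5), $c$ colours the words of the last stage. A monochromatic line gives a copy of $Y_{t-1}$ in which all faces with image $R_t$ have one colour, which we call $c^*(R_t)$. Repeat inside this copy for $R_{t-1},\dots,R_1$, and put $c^*(\emptyset)=c(\emptyset)$. We reach a copy of $Y_0$ in which every small face $R'$ has colour $c^*(\pi(R'))$. This copy contains a face above each face of $X$, which proves (2). □

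### A.2. Iteration

Put $X_0=X$, and take $\pi_j:X_{j+1}\to X_j$ from Lemma A.1. Let $\rho_j:X_j\to X$ be the composite, with $\rho_0$ the identity. Applying (2) repeatedly shows that $\rho_j$ is $q$-Ramsey. We prove by induction that it is $j$-sparse. The case $j=0$ is trivial.

Let $W$ be a set of at most $j+1$ vertices of $X_{j+1}$, and write $\pi=\pi_j$. Then $\pi$ maps $X_{j+1}[W]$ to $X_j[\pi(W)]$. If $\pi$ is not injective on $W$, the induction hypothesis applies to $\pi(W)$. If $\pi(W)$ is a face, then $X_j[\pi(W)]$ is itself a tree complex with one bag.

In the remaining case, take $W_1,W_2$ as in (ii). Each has at most $j$ vertices. For $i=1,2$, the restriction of $\rho_j$ therefore factors as

$$X_j[\pi(W_i)]\xrightarrow{\,f_i\,}T_i\xrightarrow{\,g_i\,}X$$

through a tree complex $T_i$. The small face $R=\pi(W_1\cap W_2)$ lies in both domains, and $f_i$ maps it bijectively onto a face of $T_i$.

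Take $T_1$ and $T_2$ disjoint, and identify $f_1(v)$ with $f_2(v)$ for each $v\in R$. The resulting complex $T$ is a tree complex. To see this, join a node whose bag contains $f_1(R)$ to a node whose bag contains $f_2(R)$. These two bags share exactly $|R|\le r$ vertices.

The maps $g_1,g_2$ combine into a map $T\to X$, because $g_if_i(v)=\rho_j(v)$ on $R$. The functions $f_1\pi$ and $f_2\pi$ agree in $T$ on $W_1\cap W_2$. Every face inside $W$ lies in $W_1$ or $W_2$, so they combine into a map $X_{j+1}[W]\to T$. The composite is the restriction of $\rho_{j+1}$.

This completes the induction, and $\rho_n:X_n\to X$ proves Lemma 3.1. □
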